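# THE PRICE OF COHERENCE IN RECURSIVE BAYESIAN ESTIMATION

Claude

*Autonomous unpublished manuscript*

Call a description of data *coherent* if it can be updated recursively and does not depend on the order of the observations. Every Bayes-closed description in the sense of Kulhavý is of this kind. We find the least limiting Kullback–Leibler loss of a posterior computed from a coherent description with $T^{b+o(1)}$ states after $T$ independent, identically distributed observations. The model is assumed smooth and identifiable, with a compact $d$-dimensional parameter set, non-atomic data and a score envelope having all exponential moments. The least loss equals the Fisher-information deficit of the best $\lfloor 2b\rfloor-d$ sample moments, so it is a step function of the memory. It vanishes for some $b$ exactly when the model is a possibly curved exponential family. If order dependence is allowed, $T^{d/2+o(1)}$ states give vanishing loss in every such model.

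## 1. INTRODUCTION

Kulhavý [1] asked which reduced descriptions of a posterior density can be updated in exact agreement with the Bayes rule. He showed that the differentiable ones are, up to a regular transformation, linear functionals of the log-density. For independent data they are sums $\sum_t h(z_t)$. Such sums underlie his later theory [2] and scalable Bayesian methods such as [3].

This leaves open how accurate coherent estimation can be with a given memory. A physical memory has finitely many states, so differentiability says nothing about it. It can hold residues, saturating counters, extremes, subsamples, or elements of any finite commutative semigroup. One might hope that some such device could learn roughly where the parameter lies and concentrate on the statistics that matter there.

We show that this is impossible, and we determine the exact trade-off between memory and accuracy. The setting is that of independent, identically distributed data, a known horizon $T$ and a time index available free of charge. Let $F(\theta)$ be the Fisher information of one observation and $F_h(\theta)$ the part carried by the mean of a function $h$. Put

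$$D_n=\inf_{h\ \text{bounded},\ \mathbb R^n\text{-valued}}\ \frac12\int\ln\frac{\det F(\theta)}{\det F_h(\theta)}\;p(\theta)\,\mathrm d\theta . \tag{1}$$

Under the assumptions of Section 2.1, the main result reads:

*The least limiting loss of a coherent description with $T^{b+o(1)}$ states is $D_{\lfloor 2b\rfloor-d}$.*

Several earlier results are related. The Darmois–Koopman–Pitman theorem [4] concerns exact sufficiency of smooth statistics. Lee and Toner [5] derive an exponential family from order invariance for gradient learners whose state is a point estimate. Neither result measures the loss in other models. Hayashi and Tan [6] show that $T^{d/2+o(1)}$ states are necessary and sufficient for approximate sufficiency when the sample is compressed in one shot. Reductions of streaming algorithms to linear sketches [8]–[10] use deletions and worst-case inputs, neither of which is available here.

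The closest quantitative work is that of Wu, Wang and Deng [7] on streaming estimation of a Gaussian mean. They bound the trace of the retained Fisher information in terms of the number of states, and they estimate with multiscale modular counters. We borrow their counters in Section 4.3. Our summation of information over dyadic block lengths is akin to the argument of Braverman, Garg and Woodruff [11] for the coin problem. Such bounds apply to order-dependent algorithms too, and so cannot detect the cost of coherence.

Three facts are new here. A coherent description retains information in one space of functions common to all parameter values. Each dimension of that space costs a full factor $T^{1/2}$, even if only part of its information is retained. This cost multiplies the factor $T^{d/2}$ needed to store the answer.

Section 2 fixes the setting. Section 3 proves the structure theorem. Section 4 converts Fisher information into posterior accuracy and treats recursion without coherence. Section 5 gives the trade-off and its consequences, and Section 6 discusses its limits.

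## 2. PRELIMINARIES

### 2.1 Model and ideal estimation

Data items $z_t$, for instance input–output pairs, take values in a standard Borel space $Z$. Given $\theta$, they are independent with law $P_\theta$ and density $m(z;\theta)$. Write $x_t=(z_1,\dots,z_t)$, $s_\theta=\nabla_\theta\ln m$ and $F(\theta)=\mathsf E_\theta s_\theta s_\theta^\top$. The following are assumed throughout.

**(A1)** $\Theta\subset\mathbb R^d$ is compact and convex with non-empty interior. The prior density $p(\theta)$ is continuous and positive on $\Theta$.

**(A2)** $m$ is positive and twice continuously differentiable in $\theta$, with $|s_\theta(z)|\le G(z)$ and $\|\nabla^2_\theta\ln m\|\le G(z)^2$. For some $\theta_0$, $\mathsf E_{\theta_0}e^{cG}<\infty$ for all $c>0$.

**(A3)** The map $\theta\mapsto P_\theta$ is one-to-one and $F(\theta)$ is nonsingular on $\Theta$.

One further assumption is used only where stated. It is not needed for the lower bound.

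**(A4)** The laws $P_\theta$ have no atoms.

Condition (A2) covers Cauchy location, logistic regression with bounded inputs, and nonlinear regression with Gaussian noise of known variance when the regression function has bounded first and second derivatives.

Rescale $\Theta$ to have diameter at most one. Then

$$e^{-G|\theta-\theta'|}\le \mathrm dP_\theta/\mathrm dP_{\theta'}\le e^{G|\theta-\theta'|}. \tag{2}$$

Put $\alpha=\mathsf E_{\theta_0}e^{-G}$ and $\mathrm dQ=\alpha^{-1}e^{-G}\mathrm dP_{\theta_0}$. The law $Q$ is a common component of the model:

$$P_\theta\ge\alpha Q\quad\text{for all }\theta. \tag{3}$$

An inequality such as (3) lets us generate each observation together with a random *label*. With probability $\alpha$ the label says that the observation is drawn from $Q$.

We write $L^2_0(P)$ for the centred square-integrable functions, $I$ for mutual information, and $H$ for discrete or differential entropy. The Fisher information of a statistic $S$ of $x_T$ is

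$$F_S(\theta)=\operatorname{Cov}_\theta\Big(\mathsf E_\theta\Big[\sum\nolimits_t s_\theta(z_t)\,\Big|\,S\Big]\Big)\le TF(\theta).$$

### 2.2 Coherent description with finite memory

A *description* with horizon $T$ and $N$ states is a measurable map $\chi$ from data strings of length at most $T$ to a set of $N$ elements. It may depend on $T$, the model and the prior. It is *coherent* if it meets two requirements.

**Requirement 1** (recursion). $\chi(x_t)$ is a function of $t$, $\chi(x_{t-1})$ and $z_t$.

**Requirement 2** (order invariance). $\chi(x_t)$ is unchanged by permuting $z_1,\dots,z_t$.

A Bayes-closed description [1] is a recursively computable function of the posterior, so it meets both. If the posterior determines the unordered sample, the two notions coincide.

For a coherent $\chi$ we regard data as multisets and write $A+B$ for their union. We write $A\sim P^k$ for a multiset of $k$ independent draws from $P$, and $f(A)=\sum_{z\in A}f(z)$. Extend $\chi$ by a constant to multisets larger than $T$, which preserves coherence. Two properties will be used repeatedly.

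1. For a fixed multiset $y$, the map $\chi_y(A)=\chi(y+A)$ is coherent.
2. For given sizes, $\chi(A+B)$ is a function of $\chi(A)$ and $\chi(B)$. Indeed, $\chi(A)=\chi(A')$ and $\chi(B)=\chi(B')$ imply $\chi(A+B)=\chi(A'+B)=\chi(A'+B')$.

### 2.3 Loss of a description

Let $S_T=\chi(x_T)$. Among densities computed from $S_T$, the expected Kullback–Leibler divergence from the ideal posterior is minimized by $p(\theta\mid S_T)$. This is the mean of the ideal posteriors over an equivalence class, as in [1, (27)]. The *loss* is

$$\Lambda_T=\mathsf E\int p(\theta\mid x_T)\ln\frac{p(\theta\mid x_T)}{p(\theta\mid S_T)}\,\mathrm d\theta=H(\theta\mid S_T)-H(\theta\mid x_T). \tag{4}$$

Let $h:Z\to\mathbb R^n$ have components in $L^2(Q)$. Project $s_\theta$ in $L^2(P_\theta)$ onto the centred versions of those combinations $a^\top h$ which belong to $L^2(P_\theta)$. The covariance matrix of this projection is denoted by $F_h(\theta)$. For bounded $h$ with mean $\mu(\theta)$ and nonsingular covariance $\Sigma(\theta)$, it is the usual information of the method of moments [12]:

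$$F_h=\mu'^\top\Sigma^{-1}\mu',\qquad \mu'(\theta)=\mathsf E_\theta h s_\theta^\top .$$

Let $\Delta(h)\in[0,\infty]$ be the quantity minimized in (1). The sequence $D_n$ is non-increasing and is infinite for $0\le n<d$. We put $D_n=\infty$ for negative $n$ as well.

## 3. STRUCTURE OF COHERENT DESCRIPTIONS

### 3.1 Problem formulation

We seek a single function $h$ such that $F_{S_T}(\theta)/T$ is asymptotically at most $F_h(\theta)$ for every $\theta$. Its dimension must be controlled by the memory.

Order invariance lets us process the observations labelled $Q$ as separate blocks. Whatever the description forgets about these blocks is then forgotten for all $\theta$. We first compute the cost of what it remembers.

### 3.2 Analysis over dyadic block lengths

Fix a coherent $\chi$ and an integer $J$. For a multiset $y$ and $f\in L^2_0(Q)$ define

$$K_y(f)=2^{-J}\,\mathsf E\big(\mathsf E[f(A)\mid\chi_y(A)]\big)^2,\qquad A\sim Q^{2^J}.$$

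This is a quadratic form with $0\le K_y(f)\le\|f\|^2$. With independent $A,B\sim Q^{2^j}$, define also

$$i_j(y)=I\big(B;\chi_y(A+B)\big),\qquad \Phi(y)=\sum_{j=0}^{J-1}i_j(y).$$

For arguments of a given size, $\chi_{y+y'}$ is a function of $\chi_y$. Hence

$$K_{y+y'}\le K_y,\qquad i_j(y+y')\le i_j(y). \tag{5}$$

**Lemma 1.** Let $W=A+C$, where $A\sim Q^{2^J}$ and $C$ is an independent multiset of fixed size. Then $H(\chi(W))\ge\mathsf E\,\Phi(W)$.

**Proof.** Split $A$ into one item and blocks $B_0,\dots,B_{J-1}$, where $B_j$ has size $2^j$. By the chain rule,

$$H(\chi(W))\ge\sum_j I\big(B_j;\chi(W)\mid C,B_{j+1},\dots,B_{J-1}\big)=\sum_j\mathsf E\,i_j(C+B_{j+1}+\dots+B_{J-1}).$$

Each argument of $i_j$ is contained in $W$, so (5) applies. □

**Lemma 2.** Let $f=(f_1,\dots,f_n)$ be bounded with $Q$-mean zero. Let $c>0$ and $0<\varepsilon<\frac n2\ln2$. There is $J_0$, independent of $\chi$, $y$ and $J$, such that

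$$K_y(a^\top f)\ge c|a|^2\ \text{ for all }a\quad\Longrightarrow\quad\Phi(y)\ge(J-J_0)\big(\tfrac n2\ln2-\varepsilon\big).$$

**Proof.** For $A\sim Q^{2^j}$ put $U_j(A)=2^{-j/2}\mathsf E[f(A)\mid\chi_y(A)]$, and let $\Gamma_j$ be its covariance matrix. By Jensen's inequality, $\mathsf E|U_j|^4$ is bounded by a constant depending only on $f$.

Split $A$ into $2^l$ equal blocks $A^i$. The values $\chi_y(A^i)$ determine $\chi_y(A)$. Hence $U_j(A)$ is the conditional expectation of $2^{-l/2}\sum_iU_{j-l}(A^i)$ given $\chi_y(A)$. It follows that $\Gamma_j$ decreases in $j$ and

$$\mathsf E\Big|U_j(A)-2^{-l/2}\sum_iU_{j-l}(A^i)\Big|^2=\operatorname{tr}(\Gamma_{j-l}-\Gamma_j). \tag{6}$$

The hypothesis gives $\Gamma_j\ge\Gamma_J\ge c\,\mathrm{Id}$ for $j\le J$.

Call $j<J$ *$l$-stable* if $j\ge l$ and $\operatorname{tr}(\Gamma_{j-l}-\Gamma_{j+1})\le1/l$. By telescoping, at most $J_0=l+l(l+1)\mathsf E_Q|f|^2$ indices are not $l$-stable. It suffices to find $l$, depending only on $Q,f,c,\varepsilon$, such that every $l$-stable index has $i_j(y)\ge\frac n2\ln2-\varepsilon$.

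Suppose there are counterexamples with $l\to\infty$. Along a subsequence, $\Gamma_j\to\Gamma\ge c\,\mathrm{Id}$. By (6) and Lyapunov's central limit theorem, $U_j$ converges in law to $\mathcal N(0,\Gamma)$. Applying (6) to one doubling gives

$$\big(U_j(B),\,U_{j+1}(A+B)\big)\ \Longrightarrow\ \big(\zeta',\,(\zeta+\zeta')/\sqrt2\big),$$

where $\zeta,\zeta'$ are independent $\mathcal N(0,\Gamma)$ vectors. Mutual information is lower semicontinuous under weak convergence. By data processing,

$$\liminf i_j(y)\ge I(\zeta';\zeta+\zeta')=\tfrac n2\ln2,$$

a contradiction. □

### 3.3 Reduction to sample moments

**Result 1.** Consider coherent descriptions with horizons $T\to\infty$ and $N_T$ states. Suppose that, for some finite $\gamma$,

$$\ln N_T-I(\theta;S_T)\le(\gamma/2+o(1))\ln T. \tag{7}$$

Then there are a subsequence and a vector $h$ of at most $\gamma$ functions from $L^2_0(Q)$ such that, along the subsequence,

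$$\limsup T^{-1}v^\top F_{S_T}(\theta)\,v\le v^\top F_h(\theta)\,v\qquad\text{for all }\theta\in\Theta,\ v\in\mathbb R^d. \tag{8}$$

**Proof.** By (A2) and (2), we can choose $\rho=\rho_T\to\infty$ with $\rho=T^{o(1)}$ such that the set $\Xi=\{4e^G\le\rho\}$ has $P_\theta(\Xi)\ge1-T^{-2}$ for all $\theta$. Let $\tilde P_\theta=P_\theta(\cdot\mid\Xi)$. For all $\theta,\theta'$,

$$\tilde P_{\theta'}\le\tfrac\rho2P_\theta,\qquad\tilde P_{\theta'}\le\tfrac\rho2\tilde P_\theta. \tag{9}$$

Define $J$ by $2^J\le T/\rho^6<2^{J+1}$. Thus $J\ln2=(1-o(1))\ln T$.

*Step 1: a non-random limiting form.* Let $f_1,f_2,\dots$ be dense in the unit ball of $L^2_0(Q)$. For $Y\sim\tilde P_{\theta_0}^k$ put

$$\tau(k)=\sum_i2^{-i}\,\mathsf EK_Y(f_i)\in[0,1].$$

By (5), $\tau$ is non-increasing. The interval $[T/\rho^3,T/\rho^2]$ contains an unbounded number of doublings. It therefore contains an integer $k=k_T$ with $\tau(k)-\tau(2k)\to0$. From now on $Y$ has this size.

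Let $Y'$ be an independent copy of $Y$. Both $K_Y$ and $K_{Y'}$ dominate $K_{Y+Y'}$, so

$$\mathsf E|K_Y(f_i)-K_{Y'}(f_i)|\le2^{i+1}\big(\tau(k)-\tau(2k)\big)\to0 .$$

Pass to a subsequence along which every $\mathsf EK_Y(f_i)$ converges. The forms are uniformly bounded. Hence there is a non-random, bounded, non-negative quadratic form $K$ with

$$\mathsf E|K_Y(f)-K(f)|\to0\qquad\text{for every }f\in L^2_0(Q). \tag{10}$$

Let $V$ be the orthogonal complement of $\ker K$ in $L^2_0(Q)$.

*Step 2: $\dim V\le\gamma$.* We move the dependence on $\theta$ into a small part of the sample, whose description must then hold both the parameter and the fluctuations counted by Lemma 2.

Partition $\Theta$ into $O(\rho^{6d})$ cells of diameter at most $\rho^{-6}$. Let $\bar\theta$ be a fixed representative of the cell containing $\theta$. Put $\beta=\rho^{-5}$ and define $R_\theta$ by

$$P_\theta=(1-\beta)\tilde P_{\bar\theta}+\beta R_\theta .$$

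On $\Xi$ we have $G\le\ln\rho$. By (2), for large $T$ the ratio $\mathrm dP_\theta/\mathrm d\tilde P_{\bar\theta}$ lies in $[1-\beta/2,1+\beta/2]$ there. Thus $\frac12\tilde P_{\bar\theta}\le R_\theta\le\frac32\tilde P_{\bar\theta}$ on $\Xi$, while $R_\theta=P_\theta/\beta$ off $\Xi$. So $R_\theta$ is a probability law, and (3) and (9) give

$$R_\theta\ge\tfrac\alpha2Q,\qquad R_\theta(Z\setminus\Xi)\le\beta^{-1}T^{-2},\qquad R_\theta(\cdot\mid\Xi)\le\rho\tilde P_{\theta_0}. \tag{11}$$

Generate the sample as $W+W'$, where $M$ is binomial $(T,\beta)$, $W\sim R_\theta^M$ and $W'\sim\tilde P_{\bar\theta}^{T-M}$. The state $S_T$ is a function of $M$, $\chi(W)$ and $W'$. The count $M$ is independent of $\theta$. Given $(\bar\theta,M)$, the multiset $W'$ is independent of $(\theta,W)$. Therefore

$$I(\theta;S_T)\le I\big(\theta;\bar\theta,M,\chi(W)\big)\le O(\ln\rho)+\ln N_T-H\big(\chi(W)\mid\theta,M\big). \tag{12}$$

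Let $n\ge1$ be an integer not exceeding $\dim V$. The form $K$ is positive definite on any $n$-dimensional subspace of $V$. By approximation, there is a bounded centred $f:Z\to\mathbb R^n$ with $K(a^\top f)\ge2c|a|^2$ for some $c>0$ and all $a$. By (10) and Lemma 2, for every $\varepsilon>0$,

$$\Phi(Y)\ge(n/2-\varepsilon)\ln T\quad\text{with probability }1-o(1). \tag{13}$$

The following estimates are uniform in $\theta$. By (11), $Y$ contains a binomial $(k,1/\rho)$ number of labelled draws from $R_\theta(\cdot\mid\Xi)$. With probability $1-o(1)$ this number exceeds $T/(2\rho^4)$. Also with probability $1-o(1)$, we have $M\le2T/\rho^5$ and all items of $W$ lie in $\Xi$. We can thus couple $W$ and $Y$ so that $W\subset Y$ with probability $1-o(1)$. By (5), statement (13) holds with $W$ in place of $Y$.

Next label the items of $W$ using $R_\theta\ge\frac\alpha2Q$. The expected number labelled $Q$ is $\alpha T/(2\rho^5)$, so there are at least $2^J$ of them with probability $1-o(1)$. Condition on the labels and apply Lemma 1 on this event. Since $\Phi\ge0$ and $\varepsilon$ is arbitrary,

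$$H\big(\chi(W)\mid\theta,M\big)\ge(n/2-o(1))\ln T .$$

Together with (7) and (12), this gives $n\le\gamma$. Let $h$ be a basis of $V$.

*Step 3: the same space serves every $\theta$.* Fix $\theta$. On $L^2_0(P_\theta)$ consider the seminorms

$$\sigma_T(g)=T^{-1/2}\big\|\mathsf E_\theta[g(x_T)\mid S_T]\big\|_2\le\|g\|.$$

The functions with $\sigma_T(g)\to0$ form a closed subspace $\mathscr N$. We claim that $g=f\,\mathrm dQ/\mathrm dP_\theta$ belongs to $\mathscr N$ whenever $f\in\ker K$. By (3), such a $g$ lies in $L^2_0(P_\theta)$.

By (3) and (9), $P_\theta\ge\frac\alpha2Q+\rho^{-1}\tilde P_{\theta_0}$. Label the observations accordingly, and let $A$ consist of those labelled $Q$. Then $g(x_T)=\frac2\alpha\mathsf E[f(A)\mid x_T]$, and hence

$$\mathsf E[g(x_T)\mid S_T]=\tfrac2\alpha\,\mathsf E[f(A)\mid S_T].$$

With probability $1-o(1)$, at least $k$ observations are labelled $\tilde P_{\theta_0}$. Take the first $k$ of them as $Y$. Cut $A$ into blocks $A^i$ of size $2^J$ and a smaller remainder $A^*$. Reveal the labels, the values $\chi_Y(A^i)$, and every observation outside the blocks $A^i$. By Section 2.2, these determine $S_T$. The conditional expectation of $f(A)$ given them is

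$$\sum_i\mathsf E\big[f(A^i)\mid Y,\chi_Y(A^i)\big]+f(A^*).$$

Given the labels and $Y$, the terms are independent and centred. The second moment is therefore at most $T\,\mathsf EK_Y(f)+2^J\|f\|^2$.

For the exceptional label sequences, reveal all observations. Their contribution to the second moment is $o(T)\|f\|^2$. Consequently

$$\sigma_T(g)^2\le(2/\alpha)^2\big(\mathsf EK_Y(f)+o(1)\big)\to0,$$

which proves the claim.

Now let $w\in L^2_0(P_\theta)$ be orthogonal to $\mathscr N$. Then $w\in L^2(Q)$ by (3), and $\int wf\,\mathrm dQ=0$ for all $f\in\ker K$. Thus $w$ is a constant plus an element of $V$. So $\mathscr N^\perp$ lies in the space onto which $s_\theta$ was projected in Section 2.3, and the residual of $v^\top s_\theta$ after that projection belongs to $\mathscr N$. This gives

$$\limsup\sigma_T(v^\top s_\theta)^2\le v^\top F_h(\theta)v,$$

which is (8). □

## 4. APPROXIMATION OF POSTERIOR

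### 4.1 Uncertainty left by a statistic

Put $\bar H_T(S)=H(\theta\mid S)-\frac d2\ln(2\pi e/T)$. In this subsection $S_T$ is either $x_T$ or a finite-valued statistic, and $F_*$ is a measurable matrix function with $0\le F_*\le F$.

We use Efroimovich's inequality [13] in matrix form. Suppose $\theta$ has a density $\varphi$ whose square root is smooth and compactly supported inside $\Theta$. Let $\mathcal J(\varphi)=\int\nabla\varphi\nabla\varphi^\top/\varphi$. Then

$$H(\theta\mid S)\ge\tfrac d2\ln(2\pi e)-\tfrac12\ln\det\Big(\mathcal J(\varphi)+\int F_S\,\varphi\Big). \tag{14}$$

This follows by applying Stam's inequality [14] to each posterior and using concavity of $\ln\det$.

**Lemma 3.** If $\limsup T^{-1}v^\top F_{S_T}(\theta)v\le v^\top F_*(\theta)v$ for all $\theta$ and $v$, then

$$\liminf\bar H_T(S_T)\ge-\tfrac12\int\ln\det F_*(\theta)\;p(\theta)\,\mathrm d\theta .$$

**Proof.** Fix $\eta\in(0,1)$ and a compact set $\Theta'$ in the interior of $\Theta$. Let $\varphi_\sigma$ be a symmetric mollifier of radius $\sigma$ with smooth square root. For small $\sigma$,

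$$(1-\eta)(p1_{\Theta'})*\varphi_\sigma\le p .$$

The prior is thus a mixture of translates of $\varphi_\sigma$ and a remainder of weight $w=1-(1-\eta)\int_{\Theta'}p$. Revealing the mixture component can only decrease the conditional entropy.

The remainder has entropy at least $\ln(w/\max p)$. Moreover, $I(\theta;x_T)\le\frac d2\ln T+O(1)$ uniformly over all priors. To see this, compare $P_\theta^T$ with the uniform mixture over a $T^{-1/2}$-net, noting that the divergence between $P_\theta$ and $P_{\theta'}$ is $O(|\theta-\theta'|^2)$.

Applying (14) to the other components gives, with a constant $c_1$ depending only on the model and prior,

$$\bar H_T(S_T)\ge w(\ln w-c_1)-\frac{1-\eta}2\int_{\Theta'}\ln\det\frac{\mathcal J(\varphi_\sigma)+(\varphi_\sigma*F_{S_T})(a)}{T}\;p(a)\,\mathrm da .$$

The matrices are bounded above, so Fatou's lemma applies. Let $T\to\infty$, and then $\sigma\to0$ using Lebesgue's differentiation theorem. Finally let $\eta\to0$ and let $\Theta'$ exhaust the interior. □

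The next lemma constructs a matching approximate posterior.

**Lemma 4.** Let $\ln\det F_*$ be integrable and $\delta=\delta_T>0$. Suppose $S_T$ determines a point $\tilde\theta\in\Theta$, a $C^1$ map $\nu:\Theta\to\mathbb R^d$, an invertible matrix $L$ and a vector $\hat\nu$. Put $\xi=\hat\nu-\nu(\theta)$. Suppose that, uniformly on events $\Omega_T$ of joint probability $1-o(1/\ln T)$,

- $|\tilde\theta-\theta|\le\delta$ and $|L^{-1}\xi|\le\delta\le\operatorname{dist}(\theta,\partial\Theta)$;
- $\nu'(\vartheta)L^{-1}=\mathrm{Id}+o(1)$ for all $\vartheta\in\Theta$ with $|\vartheta-\tilde\theta|\le2\delta$;
- $(\det L)^2=(1+o(1))\det F_*(\theta)$.

If also $T\,\mathsf E[|\xi|^2;\Omega_T]\le d+o(1)$, then

$$\limsup\bar H_T(S_T)\le-\tfrac12\int\ln\det F_*(\theta)\;p(\theta)\,\mathrm d\theta .$$

**Proof.** Let $\hat\theta$ minimize $|\hat\nu-\nu(\vartheta)|$ over $\vartheta\in\Theta$ with $|\vartheta-\tilde\theta|\le2\delta$. On $\Omega_T$ and throughout this convex set,

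$$|\nu(\vartheta)-\nu(\theta)-L(\vartheta-\theta)|\le o(1)\,|L(\vartheta-\theta)|.$$

The admissible point $\theta+L^{-1}\xi$ shows that the minimum is $o(1)|\xi|$. Hence $|L(\hat\theta-\theta)|\le(1+o(1))|\xi|$.

Let $\hat p$ be the mixture of $\mathcal N(\hat\theta,(TL^\top L)^{-1})$, with weight $1-1/T$, and the uniform density on $\Theta$. Then $-\ln\hat p(\theta)\le\ln T+O(1)$ always. On $\Omega_T$,

$$-\ln\hat p(\theta)\le\tfrac d2\ln(2\pi/T)-\tfrac12\ln\det F_*(\theta)+(\tfrac12+o(1))T|\xi|^2+o(1).$$

Take expectations and use $H(\theta\mid S_T)\le-\mathsf E\ln\hat p(\theta)$. □

### 4.2 Choice of moments

**Lemma 5.** There is a finite partition $Z_1,\dots,Z_r$ of $Z$ whose indicator vector $h^0$ has a mean $\mu_0$ satisfying $|\mu_0(\theta)-\mu_0(\theta')|\ge c_0|\theta-\theta'|$ for some $c_0>0$.

**Proof.** For each $\theta$ and unit vector $v$, the probability of the fixed set $\{v^\top s_\theta>0\}$ has a non-zero derivative at $\theta$ in direction $v$. By continuity and compactness, finitely many such sets serve all pairs $(\theta,v)$. They give the inequality when $|\theta-\theta'|$ is small. The remaining pairs $(\theta,\theta')$ form a compact set, and by (A3) finitely many further sets separate them. Take the partition generated by all these sets. □

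Result 1 may produce unbounded functions. They are no better than bounded ones.

**Lemma 6.** If $h$ has $n$ components in $L^2(Q)$, then $\Delta(h)\ge D_n$. Moreover, $D_d<\infty$.

**Proof.** We use a consequence of the multivariate Remez inequality [15]. If $P$ is a polynomial of degree at most $d$ and $M$ is uniform on a fixed cube, then

$$\mathsf E\ln|P(M)|\ge\ln\max|P|-c_2, \tag{15}$$

where the maximum is over the cube and $c_2$ does not depend on $P$.

We may take $h$ centred and orthonormal in $L^2(Q)$. By (A2) and (2), the functions $s_\theta\,\mathrm dP_\theta/\mathrm dQ$ are bounded and continuous in $\theta$ as elements of $L^2(Q)$. Hence $\mu'=\mathsf E_\theta hs_\theta^\top$ is well defined and continuous. In the formula

$$v^\top F_hv=\sup_a\{2a^\top\mu'v-\operatorname{Var}_\theta(a^\top h)\}$$

the variance is lower semicontinuous in $(a,\theta)$ and at least $\alpha|a|^2$. In particular $F_h$ is measurable. Assume $\Delta(h)<\infty$, as otherwise there is nothing to prove.

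Put $h_k=h1_{\{|h|\le k\}}$. The corresponding matrices $\mu_k'$ converge to $\mu'$ uniformly in $\theta$. Let

$$\eta_k=c_0^{-1}\sup_\theta\|\mu_k'-\mu'\|+1/k,\qquad h_{k,M}=h_k+\eta_kMh^0,$$

where $M$ is uniform on $[-1,1]^{n\times r}$. These functions are bounded.

Fix $\theta$ with $F_h(\theta)$ nonsingular. There is a $d\times n$ matrix $B$ with $\operatorname{Cov}_\theta(Bh)=\mathrm{Id}$ and $B\mu'=F_h^{1/2}$. By (3),

$$d\ge\alpha\big(\operatorname{tr}BB^\top+|\mathsf E_\theta Bh|^2\big).$$

So $\operatorname{Cov}_\theta(Bh_{k,M})$ is bounded uniformly in $\theta,k,M$. With $P_k(M)=\det B(\mu_k'+\eta_kM\mu_0')$, we have, whenever $P_k(M)\ne0$,

$$\det F_{h_{k,M}}(\theta)\ge P_k(M)^2\big/\det\operatorname{Cov}_\theta(Bh_{k,M}).$$

The right-hand side tends to $\det F_h(\theta)$ uniformly in $M$.

The matrix $\mu_0'$ has a left inverse of norm at most $1/c_0$. Hence some $M$ in the cube satisfies $\mu_k'+\eta_kM\mu_0'=\mu'$, and $\max P_k^2\ge\det F_h(\theta)$. By (15),

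$$\mathsf E_M\ln\det F_{h_{k,M}}(\theta)\ge\ln\det F_h(\theta)-O(1)$$

uniformly in $k$ and $\theta$. This lower bound is integrable. Fatou's lemma gives $\limsup_k\mathsf E_M\Delta(h_{k,M})\le\Delta(h)$, and so $D_n\le\Delta(h)$.

Finally, take $M$ uniform on $[-1,1]^{d\times r}$. Since $\max_M|\det M\mu_0'|\ge c_0^d$, (15) gives $\mathsf E_M\Delta(Mh^0)<\infty$. □

### 4.3 Recursion without coherence

The next result provides the benchmark. Formula (16) is classical under various regularity conditions [16], and the proof gives it under ours. The construction combines Le Cam's pilot estimate and one-step correction [17] with the modular counters of [7].

**Result 2.** The ideal posterior satisfies

$$\bar H_T(x_T)\to-\tfrac12\int\ln\det F(\theta)\;p(\theta)\,\mathrm d\theta. \tag{16}$$

There are descriptions meeting Requirement 1, with $T^{d/2+o(1)}$ states, for which $\Lambda_T\to0$.

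**Proof.** Fix an integer $\ell\ge2$. Put $\varepsilon=1/(2\ell)$ and $\delta=T^{-\varepsilon}$. Count the visits of the first $\lceil T^{3\varepsilon}\rceil$ observations to $Z_1,\dots,Z_r$. By Lemma 5 and Chebyshev's inequality, these counts give $\tilde\theta$ with $|\tilde\theta-\theta|\le\delta$, except with probability $O(T^{-\varepsilon})$.

Put $L=F(\tilde\theta)^{1/2}$. Let $h$ be $L^{-1}s_{\tilde\theta}1_{\{G\le\ln T\}}$ rounded to $\delta\mathbb Z^d$, and let $\nu(\vartheta)=\mathsf E_\vartheta h$. Then $|h|=O(\ln T)$. Uniformly within distance $2\delta$ of $\tilde\theta$, we have $\nu'=L+o(1)$ and $\operatorname{Cov}_\vartheta h=\mathrm{Id}+o(1)$.

Let $a_j=T^{j\varepsilon-1/2}$. Cut the remaining data into consecutive segments $j=0,\dots,\ell-1$. Their lengths are $t_j=\lceil a_j^{-2}\rceil$ for $j\ge1$ and $t_0=T-o(T)$. During segment $j$, add up $h/\delta$ coordinatewise modulo $\lceil t_ja_{j+1}\delta^{-1}\ln^3T\rceil$. This gives the segment mean $\bar h_j$ modulo a number between $a_{j+1}\ln^3T$ and twice that value. At the end of the segment keep this residue to accuracy $a_j/\ln T$, and clear the counters.

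Each stored residue takes $T^{d\varepsilon+o(1)}$ values. The counters of segment $j$ take $T^{d(1/2-j\varepsilon+2\varepsilon)+o(1)}$ values. Including the initial counts, at most $T^{d/2+(2d+3r)\varepsilon+o(1)}$ states are in use at any time.

By Hoeffding's inequality, $|\bar h_j-\nu(\theta)|\le a_j\ln^2T$ for all $j$, except with probability $o(1/T)$. Since $a_\ell=1$, the last residue determines $\bar h_{\ell-1}$ to the stored accuracy. Going backwards, each recovered mean selects the correct lift of the preceding residue. We obtain $\hat\nu=\bar h_0+o(T^{-1/2})$.

The $\delta$-neighbourhood of $\partial\Theta$ has prior probability $O(\delta)$. Thus Lemma 4 applies to $S_T$ with $F_*=F$. Lemma 3 applies to $x_T$ with $F_*=F$. Since $\bar H_T(x_T)\le\bar H_T(S_T)$, we get both (16) and $\Lambda_T\to0$. Finally let $\ell$ grow sufficiently slowly with $T$. □

## 5. COMPLETE TRADE-OFF BETWEEN MEMORY AND LOSS

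**Result 3.** Assume (A1)–(A3). Let $b\ge0$ and $n=\lfloor2b\rfloor-d$.

(a) Every sequence of coherent descriptions with at most $T^{b+o(1)}$ states satisfies $\liminf\Lambda_T\ge D_n$. In particular, $\Lambda_T\to\infty$ if $b<d$.

(b) If (A4) holds and $b\ge d$, there are coherent descriptions with at most $T^{(n+d)/2+o(1)}$ states for which $\Lambda_T\to D_n<\infty$.

**Proof.** (a) Take a subsequence along which $\Lambda_T$ converges to a finite limit. If none exists, there is nothing to prove. By (4) and (16),

$$I(\theta;S_T)=\tfrac d2\ln T+O(1).$$

Thus (7) holds with $\gamma=2b-d$, which is non-negative because $I(\theta;S_T)\le\ln N_T$. Result 1 gives $h$ with at most $n$ components. Lemma 3 with $F_*=F_h$, formula (16) and Lemma 6 yield

$$\lim\Lambda_T\ge\Delta(h)\ge D_n. \tag{17}$$

(b) Fix $\varepsilon\in(0,1/4]$ and put $\delta=T^{-\varepsilon}$. Choose a bounded $h$ with $\Delta(h)\le D_n+\varepsilon$. After removing redundant components, its covariance $\Sigma(\theta)$ is nonsingular on $\Theta$. At least $d$ components remain. We continue to call their number $n$, as a smaller number only saves memory. Let $h_T$ be $h$ rounded to $\delta\mathbb Z^n$, with mean $\mu_T(\theta)$ and sample mean $\bar h$.

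*Main counter.* The integer vector $w=T\bar h/\delta$ belongs, except with probability $o(1/T)$, to

$$\mathscr T=\big\{w'\in\mathbb Z^n:\ |\delta w'-T\mu_T(\vartheta)|\le\sqrt T\ln T\ \text{ for some }\vartheta\in\Theta\big\}.$$

Covering $\Theta$ by a $T^{-1/2}$-net shows that $|\mathscr T|=O(T^{(n+d)/2+n\varepsilon}\ln^nT)$.

Choose a prime $q$ of order $T^{(n+d)/2+(n+1)\varepsilon}$. Coordinates of points of $\mathscr T$ are $O(T^{1+\varepsilon})=o(q)$, so distinct points remain distinct modulo $q$. For $a$ uniform on $\mathbb Z_q^n$, the probability that another point of $\mathscr T$ has the same value of $a^\top w\bmod q$ is at most $|\mathscr T|/q$. We can therefore fix $a$ so that the single counter

$$\sum_t a^\top h_T(z_t)/\delta\pmod q \tag{18}$$

determines $\bar h$, except with joint probability $o(1/\ln T)$.

*Auxiliary counters.* The mean of $h$ need not identify $\theta$ globally, so we add a rough order-invariant estimate. Put $\kappa=T^{3\varepsilon-1}$. By (A4) and Lyapunov's convexity theorem, there are sets $Z_i'\subset Z_i$ with

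$$P_\vartheta(Z_i')=\kappa P_\vartheta(Z_i)$$

for all $\vartheta$ in a finite $T^{-2}$-net. The identity then holds on all of $\Theta$ up to $O(T^{-2})$. Count the visits to each $Z_i'$, stopping each count at $\lceil2T^{3\varepsilon}\rceil$. By Lemma 5 and Chebyshev's inequality, these counts give $\tilde\theta$ with $|\tilde\theta-\theta|\le\delta$, except with probability $O(T^{-\varepsilon})$.

These counts and (18) form a coherent description with $O(T^{(n+d)/2+(n+1+3r)\varepsilon})$ states.

*Accuracy.* Let $A(\theta)=\Sigma^{-1/2}\mu'$, so that $F_h=A^\top A$. Let $\Pi(\theta)$ be the orthogonal projection onto the range of $A(\theta)$. The functions $A$ and $\Sigma^{-1/2}$ are Lipschitz.

Since $\ln\det F_h$ is integrable and $F_h$ is bounded, the set where its least eigenvalue is below $\delta$ has prior probability $o(1/\ln T)$. Define $\Omega_T$ by excluding this set, the $\delta$-neighbourhood of $\partial\Theta$ and the exceptional events above.

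On $\Omega_T$, the singular values of $A(\theta)$ are at least $\sqrt\delta$, and $A(\tilde\theta)=A(\theta)+O(\delta)$. Therefore

$$\det F_h(\tilde\theta)=(1+o(1))\det F_h(\theta),\qquad\Pi(\tilde\theta)=\Pi(\theta)+O(\sqrt\delta).$$

Evaluating the matrices at $\tilde\theta$, put

$$L=F_h^{1/2},\qquad B=L^{-1}A^\top\Sigma^{-1/2},\qquad\nu=B\mu_T,\qquad\hat\nu=B\bar h .$$

If $F_h(\tilde\theta)$ is singular, which happens only off $\Omega_T$, define them arbitrarily. On $\Omega_T$ we have $\|B\|=O(1)$ and $\|L^{-1}\|=O(\delta^{-1/2})$, and $\nu'=L+O(\delta)$ within distance $2\delta$ of $\tilde\theta$. Further,

$$|\xi|=\big|\Pi(\tilde\theta)\Sigma(\tilde\theta)^{-1/2}\big(\bar h-\mu_T(\theta)\big)\big|.$$

Replacing $\tilde\theta$ by $\theta$ changes the matrix by $O(\sqrt\delta)$, and $\operatorname{Cov}_\theta h_T=\Sigma(\theta)+O(\delta)$. Since $\Pi(\theta)$ has rank $d$, we get $T\,\mathsf E[|\xi|^2;\Omega_T]\le d+o(1)$. Also $|L^{-1}\xi|=O((\delta T)^{-1/2}\ln T)\le\delta$ on $\Omega_T$.

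Lemma 4 and (16) now give $\limsup\Lambda_T\le\Delta(h)$. Let $\varepsilon$ decrease to zero sufficiently slowly with $T$, and use part (a). □

**Remark 1.** Part (a) also covers descriptions chosen with a random seed independent of the data, since the seed can be fixed at a favourable value. For discrete data, (A4) can be arranged by attaching an independent uniform number to each observation. The posterior is unchanged. So is $D_n$, because averaging $h$ over the added number preserves its mean and reduces its covariance. The description in part (b) is then randomized.

The trade-off yields a finite-memory counterpart of the Darmois–Koopman–Pitman theorem. Say that the model has *exponential order at most $n$* if there is a measurable $h:Z\to\mathbb R^n$ such that, for every $\theta$,

$$m(z;\theta)=m(z;\theta_0)\exp\{\eta(\theta)^\top h(z)-\psi(\theta)\}\quad\text{almost surely}. \tag{19}$$

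**Result 4.** Assume (A1)–(A4). Coherent descriptions with at most $T^{b+o(1)}$ states and vanishing loss exist if and only if the model has exponential order at most $\lfloor2b\rfloor-d$. Moreover, $D_n\to0$, and $D_{n+1}<D_n$ whenever $0<D_n<\infty$.

**Proof.** Let $n\ge d$. Applying (17) to the descriptions of Result 3(b) gives $h$, with at most $n$ components in $L^2(Q)$, such that $\Delta(h)=D_n$.

If $D_n=0$, then $F_h=F$ almost everywhere. The components of $s_\theta$ then lie in the span of $1$ and $h$ for almost all $\theta$, and by continuity in $L^2(Q)$ for all $\theta$. Integration along segments gives (19).

Conversely, (19) puts all score components in a subspace of $L^2(Q)$ of dimension at most $n$ modulo constants. A basis of this subspace has $\Delta=0$, so $D_n=0$ by Lemma 6. The first assertion now follows from Result 3.

Next refine the partition of Lemma 5 along a sequence generating the $\sigma$-algebra. By martingale convergence, the information of the indicator vectors increases to $F$. Monotone convergence gives $D_n\to0$.

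Finally, let $0<\Delta(h)=D_n<\infty$. On a set of parameters of positive prior measure, $s_\theta$ has a non-zero residual after projection. For each such $\theta$, the residual is correlated with the indicator of some member of a countable generating algebra. One indicator therefore works on a set of positive measure. Appending it to $h$ strictly increases $\det F_h$ almost everywhere on that set. By Lemma 6, $D_{n+1}<D_n$. □

For a finite tolerance $\lambda\ge0$, let $n(\lambda)=\inf\{n:D_n\le\lambda\}$. Under (A1)–(A4), the least exponents $b$ allowing $\limsup\Lambda_T\le\lambda$ are as follows. The lower bounds in the first two rows follow from (16) and $I(\theta;S_T)\le\ln N_T$.

| Description | Least exponent |
|---|---|
| one-shot (cf. [6]) | $d/2$ |
| recursive | $d/2$ |
| coherent | $\big(d+n(\lambda)\big)/2$ |

**Example 1.** Let $y=\theta u+\theta^2u^2+e$, where $u$ is uniform on $[0,1]$, $e$ is independent standard Gaussian noise and $\Theta$ is a compact interval. Up to a term free of $\theta$, the log-likelihood is

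$$\theta\,yu+\theta^2(yu^2-u^2/2)-\theta^3u^3-\theta^4u^4/2 .$$

The exponential order is four. The least coherent loss is infinite for $b<1$. It drops strictly at $b=1,\frac32,2,\frac52$, is constant between these points, and is zero from $b=\frac52$ on. An order-dependent recursion attains zero loss at $b=\frac12$.

**Example 2.** Consider Cauchy location on a compact interval. The reciprocal of the likelihood is a polynomial in $\theta$ with roots $z_t\pm\mathrm i$. The posterior thus determines the unordered sample, and coherent descriptions are exactly the Bayes-closed ones. Scores at different parameters have different poles and are linearly independent, so $D_n>0$ for every $n$. No Bayes-closed description with $O(\log T)$ bits has vanishing loss, whereas $(\frac12+o(1))\log_2T$ bits suffice without coherence.

## 6. CONCLUDING REMARKS

For the models considered, the results give the following picture of coherent estimation with polynomially many states:

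- sample moments, supplemented by counters of negligible size, are optimal among all coherent descriptions;
- storing the answer takes $\frac d2\log_2T$ bits to leading order, and each moment takes another $\frac12\log_2T$ bits;
- a fixed fraction of the cost of a moment brings no gain in limiting loss;
- the choice of functions left free in [1] is governed by the variational problem (1).

The analysis has three limits. Only storage is counted, and recovering $\bar h$ from (18) may require a search. Assumption (A2) excludes some common models, such as Gaussian data with unknown variance; it is what allows a sample from one parameter value to contain a subsample of size $T^{1-o(1)}$ from another. Finally, the data are independent and the horizon is known. The corresponding trade-offs for feedback-generated inputs and for filtering are not determined here.
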